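\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbf{T}_n}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Alt}{\mathscr{A}}
\newcommand{\Ho}{\mathscr{H}_0}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf An omnibus test of independence in copula models via $\chi^2$-divergence, and its best possible rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Key Words: copula; omnibus test; rank statistics; separation rate; lower bound; Gaussian width.

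\medskip
\noindent{\bf Abstract.} The $\chi^2$-divergence test of independence maximizes a rank criterion over a fixed family of bivariate copulas. We determine how well it can perform outside that family, for families whose densities are uniformly bounded away from zero and bounded in a H\"older space of order above two. We construct a one-parameter family for which the null limit is $\chi^2_1$ and the test is consistent against every dependent copula. Over H\"older balls of order $s>1$, the $L^2$ separation rate $n^{-s/(2s+2)}$ is reached up to any prescribed diverging factor. No family, of finite or infinite dimension, does better if its statistic is bounded in probability under independence. Among regular $p$-parameter families of smoothness $\beta\in[1,2)$ in the parameter, the best exponent is $s(2-\beta)/(2s+2+4\beta/p)$. For regular families with $\beta=2$, the test is never omnibus.

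\section{Introduction and motivations}

A parametric family of copulas allows one to test independence without modelling the margins. The observations are replaced by their normalized ranks, and a criterion such as the pseudo-likelihood is maximized over the family; see \citet{GGR}. \citet{BK08} proposed the dual form of the $\chi^2$-divergence as the criterion, and other divergences were treated in \citet{BK10}. Their aim was a statistic with an ordinary chi-square limit under independence.

Let $(X_{1i},X_{2i})$, $1\le i\le n$, be a random sample with continuous margins $F_1,F_2$ and copula $C$ on $I:=[0,1]^2$. The null hypothesis is $\Ho:C=\Pi$, where $\Pi(u,v):=uv$. The empirical copula $C_n$ puts mass $1/n$ at each pair of ranks divided by $n$. By a \emph{model} we mean a set $\mathscr M$ of copula densities which contains the constant $1$ and does not depend on $n$. The statistic of Bouzebda and Keziou, with the supremum taken over $\mathscr M$, is
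\begin{equation}\label{stat}
\T:=2n\sup_{c\in\mathscr M}\int_I m_c\,dC_n,\qquad
m_c:=\int_I\Big(\frac1c-1\Big)d\Pi-\frac12\Big(\frac1{c^2}-1\Big).
\end{equation}

\citet{BK08} end by observing that their test relies on the chosen family and is not \emph{omnibus}, that is, not consistent against every $C\neq\Pi$. We ask whether a better choice of family can remove this limitation while keeping the chi-square limit, and how weak a dependence the test can then detect.

We answer both questions for models whose densities are uniformly bounded away from zero and bounded in a H\"older space of order above two. The rates below refer to the $L^2$ distance between the true copula density and $1$, over a H\"older ball of order $s>1$. They are attained up to a factor that may be chosen to diverge as slowly as one wishes.
\begin{enumerate}
\item[-] One real parameter suffices to make $\T$ omnibus with a $\chi^2_1$ null limit, and to reach the rate $n^{-s/(2s+2)}$.
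\item[-] No model for which $\T$ is bounded in probability under $\Ho$ improves on this rate, whatever its dimension.
\item[-] For $p$-parameter models which are regular at independence and have smoothness $\beta\in[1,2)$ in the parameter, the best rate is $n^{-\gamma}$, where
\begin{equation}\label{gamma}
\gamma:=\frac{s(2-\beta)}{2s+2+4\beta/p}.
\end{equation}
Omnibus regular models exist for each $\beta<2$, and none exists for $\beta=2$.
\end{enumerate}

Rank tests with broad consistency properties go back to \citet{Hoeffding} and \citet{Deheuvels}; see \citet{BG} for recent efficiency comparisons. Their null limits are not chi-square. The closest precedent for our construction is the data-driven rank test of \citet{KL}, which combines a $\chi^2_1$ limit with wide consistency by selecting the dimension through a penalty. \citet{Bierens} used a penalty to the same end for moment tests. The idea of adding a component that is negligible under the null is also the power enhancement principle of \citet{FLY}. All these procedures use a tuning sequence that depends on $n$. There is none in \eqref{stat}, and the shape of the family has to play the part of the penalty.

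As for lower bounds, \citet{Janssen} showed that any test has appreciable local power in only finitely many directions. \citet{FZZ} showed, in Gaussian white noise, that the maximum likelihood ratio over a Sobolev ball does not attain the minimax testing rate for that ball. The minimax rate for testing independence, when the bivariate density has smoothness $s$, is $n^{-s/(2s+1)}$; see \citet{BKS} and \citet{ALMM}. Our lower bounds concern all models at once and exceed that rate by a power of $n$. To our knowledge, these bounds, the matching constructions and the threshold $\beta=2$ are new.

Section \ref{sec2} presents the omnibus model. Section \ref{sec3} gives the general lower bound, and Section \ref{sec4} treats smooth parametric models. Section \ref{sec5} concludes, and the appendix contains the proofs.

\section{An omnibus test through $\chi^2$-divergence}\label{sec2}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Pi)$, and $|\cdot|$ for Euclidean norms. For $q\ge1$, the H\"older norm $\|f\|_{(q)}$ is the sum of the sup norms of the derivatives of $f$ of orders $0,\dots,\lceil q\rceil-1$ and of the H\"older constants, with exponent $q+1-\lceil q\rceil$, of those of the highest order. Our standing condition on the model is the following.
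\begin{enumerate}
\item[(C.1)] We have $\inf_{c\in\mathscr M}\inf_I c>0$, and $\sup_{c\in\mathscr M}\|c\|_{(q)}<\infty$ for some $q>2$.
\end{enumerate}
It holds for the Frank family on a bounded parameter set, and for the Farlie--Gumbel--Morgenstern (FGM) family on a compact subset of $(-1,1)$. It excludes families with unbounded densities, such as those of Gumbel and Clayton. It places no restriction on the true copula.

For $s>1$ and $R,d>0$, let $\Alt(s,R,d)$ be the class of copulas with a density $1+h$ such that
\[
\|h\|_{(s)}\le R\qquad\text{and}\qquad \|h\|\ge d .
\]
The second requirement says that the $\chi^2$-divergence of $C$ from $\Pi$, namely $\|h\|^2/2$, is at least $d^2/2$.

\begin{definition}
(i) The model \emph{detects} $\Alt(s,R,d_n)$ if $\T\to\infty$ in probability along every sequence of copulas $C^{(n)}\in\Alt(s,R,d_n)$.

(ii) The model \emph{misses} $\Alt(s,R,d_n)$ if, for large $n$, there are copulas $C^{(n)}\in\Alt(s,R,d_n)$ and couplings of the samples from $C^{(n)}$ and from $\Pi$ such that the difference between the two values of $\T$ tends to zero in probability.
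\end{definition}

Suppose that $\T$ has a chi-square null limit and the test has asymptotic level $\alpha$. In case (i), its power tends to one uniformly over the class. In case (ii), its power along $C^{(n)}$ tends to $\alpha$. We denote Spearman's rank correlation by $\rho_n$.

\begin{theorem}\label{th1}
Let $s_0>1$ and $\omega_n\to\infty$. There is a model $\{c_\theta:|\theta|\le\tau\}$ satisfying {\rm(C.1)}, differentiable in $\theta$ for the sup norm, in which $\theta$ is Spearman's rho of $c_\theta$, and which has the following properties.
\begin{enumerate}
\item[(a)] Under $\Ho$, $\T=n\rho_n^2+o_P(1)$, and $\T$ converges in distribution to $\chi^2_1$.
\item[(b)] For every fixed copula $C\ne\Pi$, with or without a density, $\T\to\infty$ in probability.
\item[(c)] For all $s\ge s_0$ and $R>0$, the model detects $\Alt(s,R,\omega_n n^{-s/(2s+2)})$.
\end{enumerate}
\end{theorem}

\noindent The proof is given in Section \ref{app}.

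\begin{remark}
The densities have the form
\[
c_\theta(u,v)=1+3\theta(1-2u)(1-2v)+\eta_\theta(u,v),
\]
so the model is tangent to the FGM family. The term $\eta_\theta$ is $o(|\theta|)$, and is small enough to leave the null limit unchanged. As $\theta\to0$, it visits more and more directions, with a size much larger than $\theta^2$. Since $\int m_{c_\theta}dC=\int(c_\theta-1)\,dC+O(\theta^2)$, every dependent copula makes the criterion positive somewhere. By (a), the test has the same asymptotic power as the two-sided Spearman test against all contiguous alternatives.
\end{remark}

\section{A lower bound for tests based on $\chi^2$-divergence}\label{sec3}

We now allow an arbitrary model, which need not have a parametrization. Let $\G$ be the centred Gaussian process on $L^2(\Pi)$ with covariance $\langle\cdot,\cdot\rangle$. The local Gaussian width of the model is
\[
w(r):=E\sup\{|\G(c-1)|:\ c\in\mathscr M,\ \|c-1\|\le r\}.
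\]

\begin{theorem}\label{th2}
Assume {\rm(C.1)}.
\begin{enumerate}
\item[(a)] The statistic $\T$ is bounded in probability under $\Ho$ if and only if $w(r)=O(r)$ as $r\to0$.
\item[(b)] In that case the model misses $\Alt(s,R,d_n)$ for all $s>1$, $R>0$ and $d_n=o(n^{-s/(2s+2)})$.
\end{enumerate}
\end{theorem}

\noindent The proof is given in Section \ref{app}.

\begin{remark}
Part (a) is related to the Donsker conditions on normalized scores under which \citet{Gassiat} and \citet{LS} derive limits of likelihood ratios. Part (b) shows that the rate in Theorem \ref{th1} cannot be improved by adding parameters, nor by accepting a null limit other than chi-square.
\end{remark}

The loss with respect to the minimax rate is not caused by the use of ranks, at least for $s>5/2$. To see this, put
\begin{equation}\label{cos}
e_k(u,v):=2\cos(\pi k_1u)\cos(\pi k_2v),\qquad
\mu_K(C):=\Big(\int_I e_k\,dC\Big)_{k\in\{1,\dots,K\}^2}.
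\end{equation}
The next statement is a rank version of a classical result on quadratic tests \citep{Ingster}, included for comparison.

\begin{proposition}\label{prop}
Let $s>5/2$, $R>0$ and $K:=\lceil n^{1/(2s+1)}\rceil$. The statistic $(n|\mu_K(C_n)|^2-K^2)/K$ is bounded in probability under $\Ho$. If $d_nn^{s/(2s+1)}\to\infty$, it tends to infinity in probability along every sequence in $\Alt(s,R,d_n)$.
\end{proposition}

\section{The case of smooth parametric models}\label{sec4}

Chi-square limits are usually derived from smoothness in the parameter; \citet{BK08} assume three derivatives. We measure the cost of such assumptions by the following condition, in which $p\ge1$ and $\beta\in[1,2]$.
\begin{enumerate}
\item[(C.2)] We have $\mathscr M=\{c_\theta:\theta\in[-\tau,\tau]^p\}$ with $c_0=1$. The map $\theta\mapsto c_\theta\in L^2(\Pi)$ is continuously differentiable and, if $\beta>1$, its derivative is H\"older continuous with exponent $\beta-1$. Moreover, $\|c_\theta-1\|\ge a|\theta|$ for some $a>0$ and all $\theta$.
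\end{enumerate}
The last inequality is what we mean by regularity at independence. It amounts to saying that the Fisher information at $0$ is nonsingular and that $c_\theta\ne1$ for $\theta\ne0$.

\begin{theorem}\label{th3}
Let $s>1$, and let $\gamma$ be given by \eqref{gamma}.
\begin{enumerate}
\item[(a)] Under {\rm(C.1)} and {\rm(C.2)}, $\T$ converges in distribution to $\chi^2_p$ under $\Ho$, and the model misses $\Alt(s,R,d_n)$ for all $R>0$ and $d_n=o(n^{-\gamma})$.
\item[(b)] Let $\beta<2$ and $\omega_n\to\infty$. There is a model satisfying {\rm(C.1)} and {\rm(C.2)} which detects $\Alt(s,R,\omega_nn^{-\gamma})$ for all $R>0$, and for which $\T\to\infty$ in probability under every fixed copula $C\ne\Pi$.
\item[(c)] Assume {\rm(C.1)} and {\rm(C.2)} with $\beta=2$, and let $0<\alpha<\alpha'<1$. There is a fixed copula $C\ne\Pi$, with an infinitely differentiable density, under which
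\[
\limsup_{n\to\infty}P(\T>q_{1-\alpha})\le\alpha',
\]
where $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\chi^2_p$.
\end{enumerate}
\end{theorem}

\noindent The proof is given in Section \ref{app}.

\begin{remark}
For $s=2$, the test of Proposition \ref{prop} has rate $n^{-2/5}$. The best rates available to $\T$ under (C.1) are as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Class of models & Best rate\\
\hline
$\T$ bounded in probability under $\Ho$ & $n^{-1/3}$\\
one parameter, differentiable, $\chi^2_1$ limit & $n^{-1/3}$\\
(C.2) with $p=1$, $\beta=1$ & $n^{-1/5}$\\
(C.2) with $p=1$, $\beta=3/2$ & $n^{-1/12}$\\
(C.2) with $\beta=2$ & not omnibus\\
\hline
\end{tabular}
\end{center}
\end{remark}

\section{Conclusion}\label{sec5}

The $\chi^2$-divergence test can be made omnibus without changing its formula or its null limit. Within (C.1), the existence of a null limit restricts it to the rate $n^{-s/(2s+2)}$, and one parameter is enough to reach that rate. In regular models, smoothness in the parameter lowers the exponent to \eqref{gamma}, and a Lipschitz derivative rules out omnibus consistency.

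The models constructed here are designed to show what is attainable asymptotically, and we make no claim about their behaviour in small samples. Models with unbounded or signed densities, and dimensions above two, are not covered.

\section{Appendix}\label{app}

We begin with notation and five lemmas. The letters $A$ and $a$ denote positive constants, which may change from line to line. They may depend on the model and on $s,R,p,\beta$, but not on $n$ or on the running indices. Measures are identified with their distribution functions. We use the standard symmetrization, Gaussian concentration and Sudakov--Fernique inequalities, and the domination of Rademacher averages by Gaussian ones; see \citet{LT}.

Put $Z_i=(U_i,V_i):=(F_1(X_{1i}),F_2(X_{2i}))$, let $H_n$ be the empirical measure of these points, and set
\[
\Delta_1(u):=\sum_{i\le n}(\one_{\{U_i\le u\}}-u),\qquad
\Delta_2(v):=\sum_{i\le n}(\one_{\{V_i\le v\}}-v).
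\]
The atoms of $C_n$ are the points $Z_i+n^{-1}(\Delta_1(U_i),\Delta_2(V_i))$. Uniformly in $C$, we have $E\|\Delta_l\|_\infty^2\le An$ and $E\|H_n-C\|_\infty\le An^{-1/2}$. As copulas are Lipschitz, it follows that
\begin{equation}\label{dkw}
E\|C_n-C\|_\infty\le An^{-1/2}.
\end{equation}
If $D$ is a signed measure on $I$ of total mass zero and $f$ is twice continuously differentiable, then
\begin{equation}\label{parts}
\int f\,dD=\int D\,\partial_1\partial_2f\,d\Pi-\int_0^1(D\,\partial_1f)(u,1)\,du-\int_0^1(D\,\partial_2f)(1,v)\,dv .
\end{equation}

Call a function on $I$ \emph{doubly centred} if its integral in each variable vanishes. The elements of $\mathscr G:=\{c-1:c\in\mathscr M\}$ are doubly centred, and $0\in\mathscr G$. Under (C.1), fix $q'\in(2,\min(q,3))$ and put $\kappa:=(q-q')/(q+1)\in(0,1)$. We use the interpolation inequalities
\begin{equation}\label{interp}
\|\nabla f\|\le A\|f\|^{1-1/s}\|f\|_{(s)}^{1/s}\quad(s>1),\qquad
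\|g\|_{(q')}\le A\|g\|^\kappa\quad(g\in\mathscr G).
\end{equation}
Indeed, comparison with Taylor polynomials on squares of side $\delta\le1$ bounds the two left sides by $A(\delta^{-1}\|f\|+\delta^{s-1}\|f\|_{(s)})$ and $A(\delta^{-q'-1}\|g\|+\delta^{q-q'}\|g\|_{(q)})$, and one optimizes over $\delta$.

The functions $e_k$ in \eqref{cos} form an orthonormal basis of the doubly centred functions. If $C$ has density $1+h$ with $\|h\|_{(s)}\le R$, then $\|h\|^2-|\mu_K(C)|^2\le\|\nabla h\|^2/(\pi K)^2$. By \eqref{interp},
\begin{equation}\label{freq}
|\mu_K(C)|\ge\|h\|/2\qquad\text{whenever $K^s\|h\|$ is large enough.}
\end{equation}

Finally, put $N(g):=1+n\|g\|^2$. A sequence of processes $\xi_n$ on $\mathscr G$ is called \emph{negligible} if $\sup_g|\xi_n(g)|/N(g)\to0$ in probability. For instance, $(\log n)^2\|g\|^\kappa$ and $\sqrt n\|g\|^{1+\kappa}$ are negligible. Splitting $\mathscr G$ at the radii $2^jn^{-1/2}$, $j\ge0$, shows that
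\begin{equation}\label{peel}
E\sup_{\|g\|\le r}|\xi_n(g)|\le\epsilon\sqrt n\,r\ \text{ for all }r\ge n^{-1/2}
\quad\Longrightarrow\quad
E\sup_g\frac{|\xi_n(g)|}{N(g)^{3/4}}\le A\epsilon .
\end{equation}

The first lemma is a uniform form of the usual linearization of rank statistics \citep{RSZ}. Set
\[
W_n(f):=\int\{\Delta_1(u)\,\partial_1f(u,v)+\Delta_2(v)\,\partial_2f(u,v)\}\,dC(u,v).
\]
For doubly centred $f$, the measure $C$ may be replaced here by $C-\Pi$.

\begin{lemma}\label{lin}
Let $2<q'<3$. There are random variables $\zeta_n$, with $E\zeta_n\le A$ for all $n$ and all copulas $C$, such that for every $f$ with $\|f\|_{(q')}<\infty$,
\[
\Big|n\int f\,dC_n-\sum_{i\le n}f(Z_i)-W_n(f)\Big|\le\zeta_n\|f\|_{(q')}.
\]
\end{lemma}

\begin{proof}
Expand $f$ around each $Z_i$. The second order terms add up to at most $A\|f\|_{(q')}(\|\Delta_1\|_\infty^2+\|\Delta_2\|_\infty^2)/n$. The first order terms give $W_n(f)$ with $H_n$ in place of $C$. By symmetry, it remains to bound
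\[
\Gamma(\phi):=\int\Delta_1(u)\phi(u,v)\,d(H_n-C)\qquad\text{for }\phi=\partial_1f.
\]
For any bounded $\phi$, we have $\Gamma(\phi)=n^{-1}\sum_{i,j}\Psi(Z_i,Z_j)$, where
\[
\Psi(Z_i,Z_j):=(\one_{\{U_i\le U_j\}}-U_j)\phi(Z_j)-\int(\one_{\{U_i\le u\}}-u)\phi\,dC .
\]
This kernel is bounded by $2\|\phi\|_\infty$ and has mean zero in each argument. Terms indexed by different unordered pairs $i\ne j$ are therefore orthogonal, and $E|\Gamma(\phi)|^2\le A\|\phi\|_\infty^2$.

Extend $\partial_1f$ to a function of period $2$ in each variable, with comparable H\"older norm of order $q'-1$. Since $q'/2<q'-1$, its Fourier coefficients $\phi_k$ satisfy $\sum_{k\in\mathbb Z^2}(1+|k|)^{q'}|\phi_k|^2\le A\|f\|_{(q')}^2$. In particular, the Fourier series converges absolutely. By the Cauchy--Schwarz inequality,
\[
|\Gamma(\partial_1f)|^2\le A\|f\|_{(q')}^2\sum_{k\in\mathbb Z^2}(1+|k|)^{-q'}\big|\Gamma\big(e^{\mathrm i\pi(k_1u+k_2v)}\big)\big|^2 .
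\]
The last sum does not involve $f$, and its expectation is bounded because $q'>2$.
\end{proof}

Write $\Lambda_n(g):=n\int m_{1+g}\,dC_n$, so that $\T=2\sup_{g\in\mathscr G}\Lambda_n(g)$. Up to an additive constant, $m_{1+g}$ equals $g+\psi(g)$, where
\[
\psi(x):=\frac12-\frac1{2(1+x)^2}-x,\qquad\psi(0)=\psi'(0)=0 .
\]
A direct computation gives
\begin{equation}\label{Q}
Q_C(g):=\int(m_{1+g}-g)\,dC=-\frac12\Big\|\frac g{1+g}\Big\|^2+\int\psi(g)\,d(C-\Pi).
\end{equation}
Under (C.1), $|Q_C(g)|\le A\|g\|_\infty^2$ for every $C$, and $a\|g\|^2\le-Q_\Pi(g)\le A\|g\|^2$.

\begin{lemma}\label{crit}
Assume {\rm(C.1)}. Along any sequence of copulas $C=C^{(n)}$, the process
\[
\Lambda_n(g)-\sum_{i\le n}g(Z_i)-W_n(g)-nQ_C(g)
\]
is negligible.
\end{lemma}

\begin{proof}
This process is the sum of the remainder in Lemma \ref{lin}, which is at most $A\zeta_n\|g\|^\kappa$, and of $n\int\psi(g)\,d(C_n-C)$. By \eqref{interp}, with $s=2$ in the first inequality,
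\[
\int|\partial_1\partial_2\psi(g)|\,d\Pi\le A\big(\|g\|\,\|g\|_{(2)}+\|\nabla g\|^2\big)\le A\|g\|^{1+\kappa}.
\]
The margins of $n(C_n-C)$ are bounded by $1$. Hence \eqref{dkw} and \eqref{parts} bound the second term by $O_P(1)\sqrt n\|g\|^{1+\kappa}+A\|g\|^\kappa$, uniformly in $g$.
\end{proof}

We shall use the theorem of \citet{Tusnady}; see also \citet{CLB}. For each $n\ge2$, a uniform sample on $I$ can be coupled with a tied-down Brownian sheet $B$ so that
\[
P\big(\|n(H_n-\Pi)-\sqrt nB\|_\infty>(A\log n+x)\log n\big)\le Ae^{-ax},\qquad x>0 .
\]
By \eqref{parts}, this gives a version of $\G$ such that, for all twice continuously differentiable $f$ of integral zero,
\begin{equation}\label{kmt}
\Big|\sum_{i\le n}f(Z_i)-\sqrt n\,\G(f)\Big|\le\zeta_n'\|f\|_{(2)},\qquad E\zeta_n'\le A(\log n)^2 .
\end{equation}
The same formula gives $|\G(f)|\le A\|B\|_\infty\|f\|_{(2)}$, so $w$ is bounded under (C.1). Thus $w(r)=O(r)$ as $r\to0$ implies $w(r)\le Ar$ for all $r$.

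\begin{lemma}\label{null}
Assume {\rm(C.1)} and $\Ho$.
\begin{enumerate}
\item[(i)] We have $\T=O_P(1)$ if and only if $w(r)=O(r)$. In that case, adding a negligible process to $\Lambda_n$ changes its supremum by $o_P(1)$.
\item[(ii)] Suppose that $\mathscr G=\{g_\theta:\theta\in[-\tau,\tau]^p\}$ with $g_\theta=\theta\cdot\sigma+\eta_\theta$, where $\sigma\in L^2(\Pi)^p$ and
\[
\|g_\theta\|\ge a|\theta|,\qquad\|\eta_\theta\|=o(|\theta|),\qquad E\sup_{|\theta|\le t}|\G(\eta_\theta)|=o(t).
\]
Then $w(r)=O(r)$ and, in the coupling \eqref{kmt}, $\T=\G(\sigma)^\top J^{-1}\G(\sigma)+o_P(1)$, where $J$ is the Gram matrix of $\sigma$. In particular, the limit law is $\chi^2_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Under $\Ho$, $W_n$ vanishes on $\mathscr G$. By Lemma \ref{crit} and \eqref{kmt},
\begin{equation}\label{nullrep}
\Lambda_n(g)=\sqrt n\,\G(g)+nQ_\Pi(g)+\text{a negligible process}.
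\end{equation}
Let $Y_n$ be the supremum of $\sqrt n\,\G(g)$ over $\|g\|\le n^{-1/2}$. Then $0\le Y_n\le\T/2+A+o_P(1)$, and $\mathrm{Var}\,Y_n\le A$ by Gaussian concentration. If $\T=O_P(1)$, then $EY_n$ is bounded, and $w(n^{-1/2})\le2n^{-1/2}EY_n\le An^{-1/2}$. As $w$ is nondecreasing, $w(r)=O(r)$.

Conversely, let $w(r)=O(r)$ and let $\xi_n$ be negligible. By \eqref{peel} and \eqref{nullrep}, uniformly in $g$,
\[
\Lambda_n(g)+\xi_n(g)\le O_P(1)N(g)^{3/4}+o_P(1)N(g)-a\{N(g)-1\},
\]
while the left side is $o_P(1)$ at $g=0$. So the supremum is $O_P(1)$. Moreover, for a large constant $L$ and all large $n$, it can be restricted to $\{N(g)\le L\}$ with probability as close to one as we wish. On this set $\xi_n$ is uniformly $o_P(1)$, which proves the last assertion.

(ii) The assumptions imply that $J$ is invertible and that $w(r)\le E\sup_{|\theta|\le r/a}|\G(g_\theta)|=O(r)$. By the proof of (i), it suffices to consider bounded values of $y=\sqrt n\,\theta$. For these, $\|g_\theta\|_\infty\to0$ by \eqref{interp}, and \eqref{nullrep} becomes
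\[
\Lambda_n(g_\theta)=y\cdot\G(\sigma)-\tfrac12y^\top Jy+o_P(1)
\]
uniformly. Maximizing over $y$ gives the result.
\end{proof}

The alternatives in the lower bounds are sums of disjoint bumps, as in \citet{Ingster}. Fix a smooth $\varphi$ with compact support in $(0,1)$, $\int\varphi=0$ and $\int\varphi^2=1$. For an integer $K\ge1$, the functions
\[
b_k(u,v):=K\varphi(Ku-k_1+1)\,\varphi(Kv-k_2+1),\qquad k\in\{1,\dots,K\}^2,
\]
are orthonormal and doubly centred. For $x\in[-1,1]^{K^2}$, put $h_x:=K^{-s-1}\sum_kx_kb_k$. Then $\|h_x\|_{(s)}\le A$ and $\|h_x\|=K^{-s-1}|x|$.

\begin{lemma}\label{miss}
Assume {\rm(C.1)} and $w(r)=O(r)$. Suppose that, for large $n$, there are $K=K_n$ and $x\in[-1,1]^{K^2}$ with $|x|\ge aK$ and
\begin{equation}\label{hidden}
n|\langle h_x,g\rangle|\le A\,N(g)\qquad\text{for all }g\in\mathscr G .
\end{equation}
If $d_n=o(K^{-s})$, then the model misses $\Alt(s,R,d_n)$, along the copulas with densities $1+d_nh_x/\|h_x\|$.
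\end{lemma}

\begin{proof}
Put $h:=d_nh_x/\|h_x\|$. Then $\|h\|_{(s)}\to0$, so for large $n$ the function $1+h$ is the density of a copula $C\in\Alt(s,R,d_n)$. Also $n\langle h,g\rangle$ is negligible by \eqref{hidden}, and $\lambda:=\max(\|h\|_{(1)},n^{-1/2})\to0$.

Couple $Z_i\sim C$ with a uniform point $Z_i'$, independently for each $i$, as follows. With probability $1-\lambda$, take a common uniform point. Otherwise call $i$ marked, take $Z_i'$ uniform, and draw $Z_i$ from the density $1+h/\lambda\le2$. By Lemmas \ref{crit} and \ref{null}(i), it suffices to show that the three processes
\[
n\{Q_C(g)-Q_\Pi(g)\},\qquad W_n(g),\qquad
\xi_n(g):=\sum_{i\le n}\{g(Z_i)-g(Z_i')\}-n\langle h,g\rangle
\]
are negligible. The first is at most $A\lambda n\|g\|^2$ in absolute value, by \eqref{Q}.

The first half of $W_n(g)$ is $\int_0^1\Delta_1\ell_g$, where $\ell_g(u):=\int_0^1(h\,\partial_1g)(u,v)\,dv$. Negligibility depends only on the law of a process. We may therefore use Tusn\'ady's theorem to replace $\Delta_1$ by $\sqrt nB_1$, with $B_1$ a Brownian bridge, at the negligible cost $O_P((\log n)^2)\|g\|^\kappa$. Since $h$ vanishes on the boundary of $I$,
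\[
\int_0^t\ell_g=\int_0^1(gh)(t,v)\,dv-\int_0^t\!\!\int_0^1g\,\partial_1h\,dv\,du .
\]
This function of $t$ has $L^2$ norm at most $2\lambda\|g\|$. Hence $\int B_1\ell_g$, which is Gaussian and linear in $g$, has standard deviation at most $2\lambda\|g\|$, and the same bound applies to differences of elements of $\mathscr G$. The Sudakov--Fernique inequality gives
\[
E\sup_{\|g\|\le r}\Big|\sqrt n\int_0^1B_1\ell_g\Big|\le A\lambda\sqrt n\,w(r),
\]
and \eqref{peel} applies. The second half of $W_n$ is treated in the same way.

For $\xi_n$, fix $r\ge n^{-1/2}$, take independent random signs $\varsigma_i$, and put
\[
S(l):=E\sup_{\|g\|\le r}\Big|\sum_{i\le l}\varsigma_ig(Z_i')\Big| .
\]
This function is nondecreasing and subadditive in $l$. Symmetrization bounds $E\sup_{\|g\|\le r}|\xi_n(g)|$ by twice the sum of two Rademacher averages, one over the marked $Z_i$ and one over the marked $Z_i'$. Each of these two point sets is distributed as a thinning of a uniform sample of binomial size $L\sim\mathrm{Bin}(n,2\lambda)$. Adding terms can only increase a Rademacher average. With $l:=\lceil\lambda n\rceil$, each average is therefore at most
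\[
ES(L)\le E(1+L/l)\,S(l)\le3S(l).
\]
By the reverse symmetrization inequality and \eqref{kmt},
\[
S(l)\le2\sqrt l\,w(r)+A(\log n)^2r^\kappa\le A\big\{\sqrt\lambda+(\log n)^2n^{-\kappa/2}\big\}\sqrt n\,r .
\]
Thus $\xi_n$ is negligible by \eqref{peel}.
\end{proof}

A \emph{slab} is a set $\{x\in\R^M:|x\cdot v|\le t\}$. By the inequality of \citet{Sidak}, a centred Gaussian vector lies in a countable intersection of slabs with probability at least the product of the individual probabilities. The next lemma is a small ball estimate of a familiar kind; compare \citet{Stolz}.

\begin{lemma}\label{slab}
Let $X$ be a standard Gaussian vector in a linear subspace of $\R^M$. Let $\Phi:[-1,1]^p\to\R^M$ have H\"older norm of order $\beta\in[1,2]$ at most $A_0$, for the Euclidean norm on $\R^M$. For every $\lambda>0$ there are countably many slabs, whose probabilities have product at least $\exp(-A\lambda^{-p/\beta})$, and on whose intersection $\sup_y|x\cdot\Phi(y)|\le A\lambda$. The constant $A$ depends only on $A_0$, $p$ and $\beta$.
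\end{lemma}

\begin{proof}
For $l\ge0$, let $\Phi_l$ be the piecewise multilinear interpolant of $\Phi$ on the grid of mesh $2^{-l}$, and put $\Phi_{-1}:=0$. Then $\Phi_l\to\Phi$ uniformly, and $|\Phi_l-\Phi_{l-1}|\le A_12^{-l\beta}$. Every value of $\Phi_l-\Phi_{l-1}$ is a convex combination of its values at the grid points, of which there are at most $A2^{lp}$.

Define the real number $l_0$ by $2^{-l_0\beta}=\lambda$. For each $l$ and each grid value $v$ of $\Phi_l-\Phi_{l-1}$, take the slab
\[
|x\cdot v|\le A_1\lambda2^{-|l-l_0|/2}.
\]
Summing over $l$ gives the bound on $x\cdot\Phi$. Such a slab has probability at least $\exp\{-L(l-l_0)\}$, where $L(z):=-\log P(|\xi|\le2^{\beta z-|z|/2})$ and $\xi$ is standard normal. The function $L$ grows linearly as $z\to-\infty$, and decays faster than any exponential as $z\to+\infty$. Hence $\sum_l2^{lp}L(l-l_0)\le A2^{l_0p}=A\lambda^{-p/\beta}$.
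\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
We describe the construction for general $p$, since it will be used again. Let $\sigma=(\sigma_1,\dots,\sigma_p)$ consist of orthonormal doubly centred polynomials, with $\sigma_1:=3(1-2u)(1-2v)$. Let $\tilde e_k$ be the projection of $e_k$ on their orthogonal complement. For $k\in\{1,\dots,K\}^2$ and fixed $q$, we have $\|\tilde e_k\|_\infty\le A$ and $\|\tilde e_k\|_{(q)}\le AK^q$. Define $j(n)$ by $4^{j(n)-1}<n\le4^{j(n)}$, and choose $\epsilon_j\in[1/j,1]$ tending to zero so slowly that $\epsilon_{j(n)}\omega_n\to\infty$.

Suppose that for each $j\ge1$ we are given a set $\mathscr F_j$ of $M_j$ finite linear combinations of the $\tilde e_k$, such that, for some fixed $q>2$,
\begin{equation}\label{dict}
\|f\|_\infty\le A\epsilon_j2^{-j}\quad\text{and}\quad\|f\|_{(q)}\le A\qquad(f\in\mathscr F_j).
\end{equation}
In the open shell $2^{-j}<|\theta|<2^{1-j}$, place $2M_j$ disjoint closed balls of radius $\delta_j:=a2^{-j}M_j^{-1/p}$, with centres $\pm z_f$, $f\in\mathscr F_j$. This is possible for small $a$. Let $\upsilon:\R^p\to[0,1]$ be smooth, with compact support in the open unit ball and $\upsilon(0)=1$. Put
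\[
\eta_\theta:=\upsilon\big((\theta\mp z_f)/\delta_j\big)f\quad\text{on the ball with centre }\pm z_f,
\]
and $\eta_\theta:=0$ outside all the balls. Set $g_\theta:=\theta\cdot\sigma+\eta_\theta$ and $c_\theta:=1+g_\theta$.

By \eqref{dict}, $\|\eta_\theta\|_\infty=o(|\theta|)$. For small $\tau$, the $c_\theta$ with $\theta\in[-\tau,\tau]^p$ are thus copula densities with values in $[1/2,3/2]$, and they satisfy (C.1). The map $\theta\mapsto c_\theta$ is smooth away from $0$ and differentiable at $0$. Since $\eta_\theta$ is orthogonal to $\sigma$, we have $\|g_\theta\|\ge|\theta|$, and Spearman's rho of $c_\theta$ is $\langle\sigma_1,c_\theta\rangle=\theta_1$.

Now take $p=1$ and $q=s_0+1$. Let $\mathscr N_K$ be a finite $1/2$-net of the unit sphere of $\R^{K^2}$, and put
\[
\mathscr F_j:=\Big\{\epsilon_j2^{-j}K^{-1}\sum_{k\in\{1,\dots,K\}^2}x_k\tilde e_k:\ 1\le K\le2^{j/q},\ x\in\mathscr N_K\Big\}.
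\]
Since $\sum_k|x_k|\le K$, condition \eqref{dict} holds.

(a) For $|\theta|\le t$, we have $|\G(\eta_\theta)|\le o(t)\sup_KK^{-1}(\sum_k\G(\tilde e_k)^2)^{1/2}$, the sum being over $\{1,\dots,K\}^2$. Each $\G(\tilde e_k)$ is the conditional expectation of $\G(e_k)$, given the restriction of $\G$ to the orthogonal complement of $\sigma$. By Jensen's inequality, the expected supremum is at most $E\sup_K\Xi_K^{1/2}$, where $\Xi_K:=K^{-2}\sum_k\G(e_k)^2$. This is finite, because $\sum_KE(\Xi_K-1)^2=\sum_K2K^{-2}<\infty$. Lemma \ref{null}(ii) now gives $\T=\G(\sigma_1)^2+o_P(1)$. By \eqref{kmt} and Lemma \ref{lin},
\[
\G(\sigma_1)=\sqrt n\int\sigma_1\,dC_n+o_P(1)=\sqrt n\,\rho_n+o_P(1).
\]

Parts (b) and (c) follow from one inequality. Fix $s\ge s_0$ and put $K_j:=\lfloor2^{j/(s+1)}\rfloor$. For any copula $C$, let $\nu:=\int\sigma\,dC$ and $y:=(\int\tilde e_k\,dC)_{k\in\{1,\dots,K_j\}^2}$. The net $\mathscr N_{K_j}$ contains a point $x$ with $x\cdot y\ge|y|/2$, and so
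\begin{equation}\label{dictpower}
4^j\max_{f\in\mathscr F_j}\int f\,dC\ge a\epsilon_jK_j^s|y| .
\end{equation}
At one of the two points $\theta=\pm z_f$, we have $\int g_\theta\,dC\ge\int f\,dC$. On the sphere $|\theta|=2^{-j}$, where $\eta_\theta=0$, the maximum of $\int g_\theta\,dC$ is $2^{-j}|\nu|$. Moreover $K_j^s\le A2^j$, and $|\mu_{K_j}(C)|\le|y|+|\nu|$ by Bessel's inequality. Therefore, for all large $j$ and every copula $C$,
\begin{equation}\label{power}
4^j\max_{|\theta|\le2^{1-j}}\int g_\theta\,dC\ge a\epsilon_jK_j^s\,|\mu_{K_j}(C)| .
\end{equation}

(b) Cosine polynomials are dense in the continuous functions on $I$, and $C$ has uniform margins. Hence, if $C\ne\Pi$, then $|\mu_{K_j}(C)|$ is eventually bounded away from zero, and the right side of \eqref{power} tends to infinity. Since $|Q_C(g_\theta)|\le A4^{-j}$ for $|\theta|\le2^{1-j}$, some fixed $\theta$ satisfies $\int m_{c_\theta}dC>0$. By \eqref{dkw} and \eqref{parts}, $\int m_{c_\theta}dC_n$ converges to this number in probability. Thus $\T\to\infty$.

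(c) Let $C=C^{(n)}$ belong to the stated class, with density $1+h$, and take $j=j(n)$. Then $K_j^s\|h\|\ge a\omega_n$. By \eqref{freq} and \eqref{power}, there are nonrandom $g=g_n\in\mathscr G$ with
\[
\|g\|_\infty\le An^{-1/2}\qquad\text{and}\qquad n\int g\,dC\ge a\epsilon_{j(n)}\omega_n\to\infty .
\]
For this sequence, $N(g)$ and $nQ_C(g)$ are bounded, and $\sum_ig(Z_i)=n\int g\,dC+O_P(1)$. The variable $W_n(g)$ is a sum of $n$ independent centred terms. An integration by parts bounds each of them by $A\|g\|_\infty\|1+h\|_{(1)}\le An^{-1/2}$, so $W_n(g)=O_P(1)$. Lemma \ref{crit} yields $\T\ge2n\int g\,dC-O_P(1)\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
Part (a) is contained in Lemma \ref{null}(i). For (b), let $K:=\lceil n^{1/(2s+2)}\rceil$, and let the coordinates of $x$ be independent random signs. The Gaussian process $\sum_k\G(b_k)\langle b_k,g\rangle$ is a conditional expectation of $\G(g)$. Comparing Rademacher and Gaussian averages, and using Jensen's inequality, we get
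\[
E\sup_{\|g\|\le r}n|\langle h_x,g\rangle|\le AnK^{-s-1}w(r)\le A\sqrt n\,r .
\]
By \eqref{peel}, some choice of signs satisfies \eqref{hidden}. It has $|x|=K$, and Lemma \ref{miss} applies.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
Let $1+h$ be the true density. Write $e=(e_k)_{k\in\{1,\dots,K\}^2}$, $\mu:=\mu_K(C)$ and $Y:=n^{-1/2}\sum_i\{e(Z_i)-\mu\}$. As $s>5/2$, we can choose $q'\in(2,3)$ with $K^{1+q'}=o(\sqrt n)$. Bessel's inequality gives $|W_n(e)|\le\pi K(\|\Delta_1\|_\infty+\|\Delta_2\|_\infty)\|h\|$. By Lemma \ref{lin},
\[
\big|\sqrt n\,\mu_K(C_n)-\sqrt n\,\mu-Y\big|=O_P(K\|h\|)+o_P(1).
\]
We have $|e|^2\le4K^2$, and the covariance matrix of $e(Z_1)$ has operator norm at most $1+R$. Hence
\[
\mu\cdot Y=O_P(|\mu|),\qquad E|Y|^2=K^2+O(K^2\|h\|),\qquad\mathrm{Var}\,|Y|^2\le A(K^2+K^4/n)\le AK^2 .
\]
Together, these bounds give
\[
n|\mu_K(C_n)|^2-K^2=n|\mu|^2+O_P\big(K+\sqrt n\|h\|+K^2\|h\|+\sqrt nK\|h\|^2\big).
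\]
Under $\Ho$, this is $O_P(K)$. Under the alternatives, $n\|h\|^2/K\to\infty$, and $|\mu|\ge\|h\|/2$ by \eqref{freq}. Since $K^3=o(n)$, the error term is $o_P(n\|h\|^2)$, and the result follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
(a) Write $g_\theta=c_\theta-1=\theta\cdot\sigma+\eta_\theta$, where $\sigma$ is the derivative at $0$. On $\{|\theta|\le t\}$, the map $\theta\mapsto\eta_\theta\in L^2(\Pi)$ has Lipschitz constant $o(1)$ as $t\to0$. Comparison with a Gaussian process linear in $\theta$, by the Sudakov--Fernique inequality, gives $E\sup_{|\theta|\le t}|\G(\eta_\theta)|=o(t)$. Lemma \ref{null}(ii) yields the $\chi^2_p$ limit and $w(r)=O(r)$. It remains to find $x$ as in Lemma \ref{miss}.

For a given $K$, put $M:=K^2$, and let $\mathscr V$ be the space of $x\in\R^M$ such that $\sum_kx_kb_k$ is orthogonal to all components of $\sigma$. Its dimension is at least $M-p$. For $x\in\mathscr V$,
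\[
\langle h_x,g_\theta\rangle=K^{-s-1}\,x\cdot\Phi(\theta),\qquad\text{where }\Phi(\theta):=(\langle b_k,\eta_\theta\rangle)_k .
\]

If $\beta=2$, then $\gamma=0$. Fix $K$ with $K^2>p$, and fix a nonzero $x\in\mathscr V\cap[-1,1]^M$. Then $|\langle h_x,g_\theta\rangle|\le A\|\eta_\theta\|\le A|\theta|^2\le A\|g_\theta\|^2$, which gives \eqref{hidden}.

If $\beta<2$, take $K:=\lceil n^{\gamma/s}\rceil$, so that
\begin{equation}\label{choiceK}
K^{s+1+2\beta/p}\ge n^{1-\beta/2}.
\end{equation}
We find $x$ by a Gaussian measure argument in the manner of \citet{Gluskin}. For large $n$, choose an integer $i_0\ge0$ such that $t:=\tau2^{-i_0}\in[n^{-1/2},2n^{-1/2})$. By Bessel's inequality and (C.2), and since $\Phi$ and its derivative vanish at $0$, the maps
\[
y\mapsto(2^it)^{-\beta}\Phi(2^ity),\qquad y\in[-1,1]^p,\quad0\le i\le i_0,
\]
have H\"older norms of order $\beta$ bounded independently of $i$ and $n$. Let $X$ be standard Gaussian in $\mathscr V$, and apply Lemma \ref{slab} to the $i$th map with $\lambda_i:=M^{-\beta/p}2^{i(2-\beta)}$. Because $\beta<2$, we have $\sum_i\lambda_i^{-p/\beta}\le AM$.

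Add the $M$ slabs $|x_k|\le1$, each of which has probability at least $2/3$. By \v Sid\'ak's inequality, $X$ lies in all the slabs with probability at least $e^{-AM}$. On the other hand, $\dim\mathscr V\ge M/2$ for large $n$. Bounding the Gaussian density by its maximum gives $P(|X|\le a\sqrt M)\le(2ea^2)^{M/4}$ for small $a$. If $a$ is small enough, some $x\in\mathscr V$ with $|x|>aK$ therefore lies in all the slabs.

This $x$ belongs to $[-1,1]^M$ and satisfies
\[
|x\cdot\Phi(\theta)|\le A\lambda_i(2^it)^\beta=AM^{-\beta/p}t^\beta4^i\qquad\text{on }[-2^it,2^it]^p .
\]
For a given $\theta$, take the smallest $i$ whose cube contains $\theta$. Then $4^i\le A(1+n|\theta|^2)\le AN(g_\theta)$. By \eqref{choiceK},
\[
n|\langle h_x,g_\theta\rangle|\le An^{1-\beta/2}K^{-s-1-2\beta/p}N(g_\theta)\le AN(g_\theta).
\]
This is \eqref{hidden}, and Lemma \ref{miss} completes the proof of (a).

(b) Use the construction in the proof of Theorem \ref{th1}, now with
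\[
K_j:=\big\lceil2^{2j\gamma/s}\big\rceil,\qquad M_j:=2K_j^2,\qquad
\mathscr F_j:=\big\{\pm\epsilon_j\delta_j^\beta\tilde e_k:\ k\in\{1,\dots,K_j\}^2\big\}.
\]
Recall that $\delta_j=a2^{-j}M_j^{-1/p}$. The definition of $\gamma$ gives
\[
\delta_j^\beta\le2^{-j},\qquad K_j^{s+1}\le A2^j,\qquad4^j\delta_j^\beta\ge aK_j^{s+1}.
\]
The first two inequalities yield \eqref{dict} with $q=s+1$, and hence (C.1).

On a ball in the $j$th shell, the first and second derivatives of $\theta\mapsto\eta_\theta$ are bounded in sup norm by $A\epsilon_j\delta_j^{\beta-1}$ and $A\epsilon_j\delta_j^{\beta-2}$. They vanish on the boundary of each ball and outside the balls. The first derivative is therefore continuous everywhere, including at $0$, and is H\"older continuous with exponent $\beta-1$ if $\beta>1$. Since $\|g_\theta\|\ge|\theta|$, condition (C.2) holds.

Finally, $\max_k|y_k|\ge|y|/K_j$ for $y\in\R^{K_j^2}$, so the third inequality gives \eqref{dictpower}, and \eqref{power} follows as before. We have $\epsilon_jK_j^s\to\infty$ because $\gamma>0$, and $K_{j(n)}^s\ge n^\gamma$. The proofs of Theorem \ref{th1}(b) and (c) now apply without change.

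(c) Let $h_x$ be the fixed function chosen in (a) for $\beta=2$. By Lemma \ref{miss}, the power under the density $1+\epsilon_nh_x$ tends to $\alpha$ for every positive sequence $\epsilon_n\to0$. Suppose that, for every small fixed $\epsilon>0$, the upper limit of the power under $1+\epsilon h_x$ exceeded $\alpha'$. A diagonal choice would then give a sequence $\epsilon_n\to0$ along which the power exceeds $\alpha'$ infinitely often. This contradiction proves (c).
\end{proof}

\end{document}
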